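# Weibull and log-Weibull tails seen through sums: estimation beyond the reach of order statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Gardes, Girard and Guillou introduced a family of tails, indexed by a type $\tau$ and a coefficient $\theta$, in which $\theta$ is estimated from the log-spacings between the largest observations. We ask whether $\theta$ can still be estimated when the data are $n$ totals of $m$ independent positive terms each, with $m$ and $\tau\in[0,1)$ known. The Hill statistic of the recentred totals behaves to first order like that of a Gaussian sample once $\log m$ exceeds a multiple of $(\log n)^\tau$, or of $\log\log n$ if $\tau=0$. We show that consistent estimation is nevertheless possible if and only if $m=n^{o(1)}$. Our estimators use log-spacings between $L^j$-norms of growing order. Under a second-order bound, and outside a critical window of group sizes, we find the locally minimax rate on the logarithmic scale. For $\tau\in(0,1)$, its exponent is unaffected by aggregation below the critical size and jumps there.

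**AMS Subject Classifications:** 62G32, 62G20, 62C20.

**Keywords:** Weibull tail-distributions, aggregated data, high-order moments, minimax rate, extreme quantile.

## 1 Motivations

Let $K_\tau(t)=\int_1^t u^{\tau-1}du$. The model of Gardes, Girard and Guillou [9] consists of distributions whose upper quantile of order $e^{-t}$ has a logarithm close to $\theta K_\tau(t)$. It runs from Weibull tails ($\tau=0$), through log-Weibull tails such as the log-normal one ($\tau=1/2$), to Pareto tails ($\tau=1$). For every $\tau$, the estimator of $\theta$ in [9] is a deterministic multiple of the Hill statistic
$$H_n(k)=\frac1{k-1}\sum_{i=1}^{k-1}\log X_{n-i+1,n}-\log X_{n-k+1,n}.$$
For $\tau<1$ and a second-order parameter $\rho<0$, its error is of order $\exp((\rho+o(1))K_\tau(\log n))$. The estimation of $\tau$ is treated in [7], and minimax rates for $\tau=0$ in [18].

Claims and rainfall amounts are often recorded only as totals. This raises the following question: *how many observations can be added together before their tail can no longer be estimated?* The largest totals should be useful as long as each is due to one large term (see [4] for this large deviation regime), that is, while the largest term exceeds the Gaussian fluctuations of a sum. One might expect the tail to be lost beyond that point. We show that it is not when $\tau<1$. With $n$ totals of $m$ positive terms, there are two distinct thresholds.

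- The Hill statistic breaks down when $\log m$ is of order $K_\tau(\log n)$.
- The coefficient $\theta$ remains estimable exactly as long as $\log m=o(\log n)$.

Between the two, the tail can be read from the cumulants of the totals. Under a second-order bound, we also determine how accurately this can be done. In particular, the largest individual term can be estimated with vanishing relative error in situations where it is negligible compared with the standard deviation of a single total.

Earlier work on grouped data [6, 16, 17] estimates densities or regression functions for fixed $m$, by taking a root of the empirical characteristic function; see [3] for Poisson sums. We apply the same idea to formal power series. It is noted in [6, Section 4] that the density is lost when $m\to\infty$. Duval [5] shows that compound Poisson processes whose first moments agree become indistinguishable under coarse sampling, and the negative half of Theorem 2 follows this idea. Moments of block sums are used in [11] for Pareto tails. For individual observations, moments of growing order are used in [10] to estimate an endpoint, and the range of estimable orders for log-Weibull tails is studied in [1]. We know of no earlier consistent estimator or rate for $\theta$ when $\tau<1$ and $m\to\infty$.

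Section 2 defines the model and the estimators. Section 3 states the results and Section 4 discusses their limits. The proofs are in Section 5 and in the Appendix.

## 2 Model and estimators

### 2.1 Definition and first properties

Let $X_{i,l}$, $1\le i\le n$, $1\le l\le m$, be independent copies of a positive random variable $X$ with distribution function $F$. The group size $m=m_n$ is known, and we observe only
$$S_i=X_{i,1}+\dots+X_{i,m},\qquad i=1,\dots,n.$$
Let $Q(t)=\inf\{x:1-F(x)\le e^{-t}\}$. Then $X$ is distributed as $Q(E)$ with $E$ standard exponential, and $x_p=Q(\log(1/p))$ is the upper quantile of order $p$. Throughout, $\tau\in[0,1)$ and $\theta>0$. The model of [9] reads:

$(\mathbf A_1(\tau,\theta))$ For large $t$, $\log Q(t)=\theta K_\tau(t)+\log\ell(\exp K_\tau(t))$, with $\ell$ slowly varying.

For rates of convergence we use a class in the spirit of Hall and Welsh [13]. Given $\rho<0$ and $C>0$, we write $F\in\mathcal F(\tau,\theta,\rho,C)$ if, for some $a\in[-C,C]$,
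$$|\log Q(t)-a-\theta K_\tau(t)|\le C\exp(\rho K_\tau(t))\quad\text{for all }t\ge1. \tag{1}$$
This implies $(\mathbf A_1(\tau,\theta))$. The second-order condition $(\mathbf A_2(\rho'))$ of [9] implies (1), with some $C$, for every $\rho\in(\rho',0)$; see [12, Appendix B.2].

Introduce
$$\mu_j=\mathbb EX^j,\qquad d_j=\frac{\log\mu_{2j}}{2j}-\frac{\log\mu_j}{j},\qquad \alpha=\frac{\tau}{1-\tau},\qquad t_j=(\theta j)^{1/(1-\tau)}.$$
Thus $d_j$ is a log-spacing between two norms of $X$. The following Abelian statement, of a classical type [15], shows that these spacings determine both parameters.

**Proposition 1** *Suppose $(\mathbf A_1(\tau,\theta))$ holds and let $j\to\infty$. Then $\log\mu_j\sim t_j/\alpha$ if $\tau>0$, and $\mu_j^{1/j}\sim(\theta/e)^\theta Q(j)$ if $\tau=0$. In both cases,*
$$d_j\sim\theta^{1+\alpha}j^\alpha K_\alpha(2).$$

The amount of aggregation is measured by
$$\gamma_n=\frac{\log m}{2\theta K_\tau(\log n)},$$
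which compares $\sqrt m$ with $Q(\log n)$ on the logarithmic scale. We distinguish three situations and attach to each a *horizon* $T_n$.

- $(\mathbf C_0)$ $\tau=0$. Here $T_n=\log n/\log(m\log n)$.
- $(\mathbf C_1)$ $\tau>0$ and $\limsup\gamma_n<1$. Here $T_n=\log n$.
- $(\mathbf C_2)$ $\tau>0$ and $\liminf\gamma_n>1$. Here $T_n$ is the smallest positive root of
$$g_n(t):=\frac{t^{1-\tau}\log m}{\theta}-\frac{2t}{\alpha}=\log n. \tag{2}$$

Equation (2) has a simple heuristic meaning. The moment $\mu_j$ is mainly due to values of $X$ near $Q(t_j)$. It can be estimated as long as it exceeds the noise $m^{j/2}/\sqrt n$ of the $j$th empirical cumulant of the totals. By Proposition 1, this amounts to $g_n(t_j)<\log n$.

### 2.2 Examples

Weibull distributions satisfy (1) with $\tau=0$ and any $\rho<0$. Gamma and half-normal distributions do so for any $\rho\in(-1,0)$. For $\tau>0$, the survival function $\exp(-(\sigma^{-1}\log x)^{1/\tau})$, $x\ge1$, satisfies (1) with $\theta=\sigma\tau$ and any $\rho$. Its translates to the right do so with $\rho=-\theta$. The log-normal distribution satisfies $(\mathbf A_1(1/2,\theta))$ but not (1), so it is covered by Theorems 1 and 2 only.

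### 2.3 Definition of the estimators

Estimators may be given arbitrary values when the formulas below do not define them. In our results, this happens with probability tending to zero.

**Moments.** Define $\hat\mu_j$ by the identity of formal power series
$$\sum_{j\ge0}\hat\mu_j\frac{z^j}{j!}=\Big(\frac1n\sum_{i=1}^ne^{zS_i}\Big)^{1/m}. \tag{3}$$
In other words, the empirical cumulants of the totals are divided by $m$ and converted back into moments.

**First estimators.** Let $\hat d_j$ be $d_j$ computed from (3), and let
$$j_n=\big\lceil\min\{\log\log n,\ (\log n/\log(2m))^{1/2}\}\big\rceil.$$
In view of Proposition 1, we set
$$\tilde\theta_n=\Big(\frac{\hat d_{j_n}}{j_n^\alpha K_\alpha(2)}\Big)^{1-\tau},\qquad \tilde\tau_n=\frac{\log(\hat d_{2j_n}/\hat d_{j_n})}{\log(2\hat d_{2j_n}/\hat d_{j_n})}.$$

**Moments from the largest totals.** Let $\bar S$ be the mean of the totals and $W_i=S_i-(1-1/m)\bar S$. Fix $\varepsilon\in(0,1/5)$ and an integer $r\ge1$. With $k=\lfloor n^{4\varepsilon}\rfloor$, define
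$$\check\mu_j=\frac1{nm}\sum_{i=1}^k\hat P_j(W_{n-i+1,n}),\qquad \hat P_j(y)=\sum_{q=0}^{r-1}\binom jq\hat b_q\,y^{j-q}, \tag{4}$$
where
$$\sum_{q\ge0}\hat b_q\frac{z^q}{q!}=\Big(\frac1n\sum_{i=1}^ne^{z(S_i-\bar S)}\Big)^{1/m-1}.$$
The truncated Appell polynomial $\hat P_j$ corrects for the $m-1$ ordinary terms that accompany a large one.

**Refined estimators.** Choose two orders $J'<J$, and estimates $\mu_J^\sharp,\mu_{J'}^\sharp$ of the corresponding moments, as follows.

- If $\tau=0$, take $J=\lfloor T_n/5\rfloor$, $J'=\lfloor J/2\rfloor$ and $\mu^\sharp=\hat\mu$.
- If $\tau>0$ and $\log m<2\tilde\theta_nK_\tau(\log n)$, take $\tilde T_n=\log n$ and $\mu^\sharp=\check\mu$.
- Otherwise, let $\tilde T_n$ be the smallest positive root of (2) with $\tilde\theta_n$ in place of $\theta$, and take $\mu^\sharp=\hat\mu$.

In the last two cases,
$$J=\big\lfloor((1-\varepsilon)\tilde T_n)^{1-\tau}/\tilde\theta_n\big\rfloor,\qquad J'=\big\lfloor((1-2\varepsilon)\tilde T_n)^{1-\tau}/\tilde\theta_n\big\rfloor .$$
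Let $\Lambda(s)=\int_0^\infty e^{sK_\tau(t)-t}dt$. We define $(\hat a_n,\hat\theta_n)$ as the solution of
$$\log\mu_j^\sharp=\hat a_nj+\log\Lambda(\hat\theta_nj),\qquad j\in\{J',J\}, \tag{5}$$
and we estimate extreme quantiles by $\hat x_p=\exp(\hat a_n+\hat\theta_nK_\tau(\log(1/p)))$.

## 3 Asymptotic properties

### 3.1 Main results

We first locate the breakdown of the Hill statistic. Let $H_n^W(k)$ be this statistic computed from $W_1,\dots,W_n$, and let $H_{nm}^X(k)$ be the one computed from the $nm$ unobserved terms.

**Theorem 1** *Suppose $(\mathbf A_1(\tau,\theta))$ holds, $k_n\to\infty$ and $k_n/n\to0$.*

*(i) Under $(\mathbf C_1)$, if $\log k_n=o(\log n)$, then for some $c>0$,*
$$H^W_n(k_n)=H^X_{nm}(k_n)+O_{\mathbb P}\big(e^{-cK_\tau(\log n)}\big).$$

*(ii) Under $(\mathbf C_2)$, or if $\tau=0$ and $m\ge(\log n)^\kappa$ for some $\kappa>2\theta+3$,*
$$2\log(n/k_n)\,H^W_n(k_n)\xrightarrow{\mathbb P}1.$$

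In case (i), the limit law of the estimator of [9] is unchanged by aggregation whenever $\log k_n=o(K_\tau(\log n))$. In case (ii), the Hill statistic reports the Gaussian parameters $(\tau,\theta)=(0,1/2)$, whatever the true ones and whatever $(k_n)$. The next result shows that the true parameters can still be recovered.

**Theorem 2**

*(i) If $(\mathbf A_1(\tau,\theta))$ holds and $\log m=o(\log n)$, then $\tilde\theta_n\xrightarrow{\mathbb P}\theta$ and $\tilde\tau_n\xrightarrow{\mathbb P}\tau$.*

*(ii) Suppose $\limsup\log m/\log n>0$. Let $F_1,F_2$ be distributions on $(0,\infty)$ with all moments finite. There are fixed distributions $G_1,G_2$ on $(0,\infty)$, with $G_i=F_i$ near infinity, such that the total variation distance between the two resulting laws of $(S_1,\dots,S_n)$ tends to zero along a subsequence.*

Hence an estimator of $\theta$ that is consistent throughout the model exists if and only if $m=n^{o(1)}$.

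We now turn to rates. The distribution may depend on $n$ in the next statement, so that the bounds are locally uniform.

**Theorem 3** *Suppose $\log m=o(\log n)$ and $F=F_n\in\mathcal F(\tau,\theta_n,\rho,C)$ with $\theta_n\to\theta$. Let*
$$\Delta_n=T_n^\rho\ \text{ under }(\mathbf C_0),\qquad \Delta_n=\exp\big(\rho K_\tau((1-3\varepsilon)T_n)\big)\ \text{ under }(\mathbf C_1)\text{ or }(\mathbf C_2).$$
*Under $(\mathbf C_1)$, take $\varepsilon$ small enough and then $r$ large enough, depending on $\tau,\theta,\rho$ and $\limsup\gamma_n$. Then, in each of the three situations and for all $p_n\le e^{-T_n}$,*
$$\hat\theta_n-\theta_n=O_{\mathbb P}(\Delta_n),\qquad \log(\hat x_{p_n}/x_{p_n})=O_{\mathbb P}\big(\Delta_nK_\tau(\log(1/p_n))\big).$$

Under $(\mathbf C_0)$ and $(\mathbf C_2)$, no knowledge of $\rho$ or $C$ is needed. The last theorem shows that no other method has a substantially larger horizon.

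**Theorem 4** *Suppose $\log m=o(\log n)$. There exist levels $t_n^\circ\to\infty$ and, for large $n$, distributions*
$$F_n\in\mathcal F(\tau,\theta,\rho,C),\qquad G_n\in\mathcal F(\tau,\theta-\delta_n,\rho,C),\qquad \delta_n=C|\rho|\exp(\rho K_\tau(t_n^\circ)),$$
*such that the total variation distance between the two laws of $(S_1,\dots,S_n)$ tends to zero. Their functions $\log Q$ differ by $\delta_n(K_\tau(t)-K_\tau(t_n^\circ))$ at every $t\ge t_n^\circ$. One may take:*

*(i) $t_n^\circ\sim\log n$, in all cases;*

*(ii) $t_n^\circ\le(1+\varepsilon)T_n$, for any fixed $\varepsilon>0$, under $(\mathbf C_2)$;*

*(iii) $t_n^\circ=O(T_n)$, if $\tau=0$ and $m\ge(\log n)^\kappa$ for some $\kappa>\max(1,2\theta)$.*

Every estimator of the coefficient therefore errs by at least $\delta_n/2$, with probability at least $1/2-o(1)$, under $F_n$ or under $G_n$. Since $\varepsilon$ can be arbitrarily small, the optimal error in each of the three situations is
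$$\exp\big((\rho+o(1))K_\tau(T_n)\big). \tag{6}$$
For $\tau=0$ and $m\le(\log n)^\kappa$, this uses (i) and $\log T_n\sim\log\log n$. Here and below, optimality is meant over the sequences of distributions allowed in Theorem 3. Formula (6) is the rate of [9] with $\log n$ replaced by $T_n$: for this purpose, the totals are worth about $e^{T_n}$ individual observations.

We say that *the largest term can be recovered* if some statistic, divided by $\max_{i,l}X_{i,l}$, tends to one in probability along all these sequences.

### 3.2 Application to Weibull tail-distributions

When $\tau=0$, we have $\Lambda(s)=\Gamma(1+s)$, so (5) fits a Weibull distribution to two high moments.

**Corollary 1** *Let $\tau=0$ and $\log m=o(\log n)$.*

*(i) If $m\ge(\log n)^\kappa$ for some $\kappa>\max(1,2\theta)$, the optimal error on $\theta$ has the exact order $(\log n/\log m)^\rho$.*

*(ii) The largest term can be recovered if and only if $\log m=o\big(\log n/(\log\log n)^{1/|\rho|}\big)$.*

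Groups whose size is a large power of $\log n$ thus defeat the Hill statistic, yet they cost only a factor $(\log\log n)^{|\rho|}$ in the optimal error.

### 3.3 Application to log-Weibull tail-distributions

For $\tau=1/2$, equation (2) is quadratic in $\sqrt t$. For every $\tau>0$, it simplifies when $\gamma_n\to\infty$.

**Corollary 2** *Let $\tau\in(0,1)$ and $\log m=o(\log n)$.*

*(i) If $\tau=1/2$ and $\log m\sim4\gamma\theta\sqrt{\log n}$ with $0<\gamma\ne1$, the optimal error on $\theta$ is $\exp\big((2\rho\,y(\gamma)+o(1))\sqrt{\log n}\big)$, where*
$$y(\gamma)=1\ \text{ if }\gamma<1,\qquad y(\gamma)=\gamma-\sqrt{\gamma^2-1/2}\ \text{ if }\gamma>1 .$$

*(ii) If $\gamma_n\to\infty$, the optimal error on $\theta$ is*
$$\exp\Big(\frac{\rho+o(1)}{\tau}\Big(\frac{\theta\log n}{\log m}\Big)^\alpha\Big).$$

*(iii) Let $\log m\sim\kappa\log n/(\log\log n)^{1/\alpha}$ with $\kappa>0$, and let $\kappa^*=\theta(|\rho|/\tau^2)^{1/\alpha}$. The largest term can be recovered if $\kappa<\kappa^*$, and it cannot if $\kappa>\kappa^*$.*

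In (i), the exponent falls from $1$ to $1-1/\sqrt2\approx0.29$ as $\gamma$ crosses one. A jump occurs for every $\tau\in(0,1)$, because $T_n\le(\log n)/2$ under $(\mathbf C_2)$; see Lemma 5. In (iii), the largest term is $m^{o(1)}$, whereas the standard deviation of a total is of order $\sqrt m$.

## 4 Concluding remarks

For $\tau<1$, the coefficient $\theta$ governs two kinds of log-spacings, between quantiles and between norms. The second kind withstands much more aggregation. This relies on the existence of all moments, so the method does not apply to $\tau=1$.

Some points remain open. For $\tau>0$, the rate in the critical window $\gamma_n\to1$ is not determined. For $\tau=0$ and groups smaller than in Corollary 1(i), our bounds differ by a factor of order $(\log\log n)^{|\rho|}$. The type $\tau$ is estimated consistently, but our estimators of $\theta$ use its true value. Finally, the orders $j_n$ and $J$ grow slowly. The results describe the information contained in the totals asymptotically, and we make no claim about moderate sample sizes.

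## 5 Proofs

We write $L=\log n$, $K=K_\tau$ and $I(u)=u-1-K(u)$. The function $I$ is strictly convex, with $I(1)=I'(1)=0$. We often use
$$K(ut)-K(t)=t^\tau K(u),\qquad \theta j\,t_j^\tau=t_j. \tag{7}$$
Let $t^*=\log(nm)+\log L$ and $x^*=Q(t^*)$. With probability at least $1-1/L$, no $X_{i,l}$ exceeds $x^*$. If $\log m=o(L)$, then $t^*\sim L$.

The letters $c$ and $C'$ denote positive constants that may change from line to line, and "w.h.p." means with probability tending to one. Under (1), all bounds are uniform in $F$ and locally uniform in $\theta$.

### 5.1 Preliminary lemmas

The lemmas are proved in the Appendix. The first two relate high moments to the parameters.

**Lemma 1** *Suppose (1) holds and let $\eta\in(0,1)$. For large $j$,*

*(i) $\int_{|t/t_j-1|>\eta}Q(t)^je^{-t}dt\le e^{-ct_j}\mu_j$;*

*(ii) $|\log\mu_j-aj-\log\Lambda(\theta j)|\le C'j\exp(\rho K((1-\eta)t_j))$.*

**Lemma 2** *Suppose (1) holds and let $\eta\in(0,1)$. Let $J\to\infty$, with $J'/J$ converging in $(0,1)$. Suppose $\mu_j^\sharp=\mu_j(1+O(\delta))$ for $j\in\{J',J\}$, with $\delta\to0$. Then (5) eventually has a unique solution. With $\Delta=\delta+\exp(\rho K((1-\eta)t_{J'}))$,*
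$$\hat\theta_n-\theta=O(\Delta),\qquad\hat a_n-a=O(\Delta K(t_J)).$$

The next lemma controls the root taken in (3).

**Lemma 3** *There is an absolute constant $C_0$ such that, for any distribution on $(0,\infty)$ with finite moments, any $n,m,N\ge1$ and any $\delta\in(0,1]$,*
$$\mathbb P\Big(\max_{j\le N}\Big|\frac{\hat\mu_j}{\mu_j}-1\Big|>\delta\Big)\le\frac{(C_0N^4)^N}{n\delta^2}\max_{1\le j\le N}\frac{m^j\mu_2^j+m\mu_{2j}}{\mu_j^2}.$$

The following two lemmas concern truncation and the horizon.

**Lemma 4** *Suppose (1) holds, $\log m=o(L)$ and $\eta\in(0,1)$. For large $n$ and all $j\geq1$ with $t_j\le(1-\eta)L$,*
$$\mathbb E[X^j;X>x^*]\le n^{-c}\mu_j,\qquad \mathbb E\min(X,x^*)^{2j}\le n^{1-c}\mu_j^2.$$

**Lemma 5** *Suppose $(\mathbf C_2)$ holds, $\log m=o(L)$ and $\eta\in(0,1/2)$. Then $T_n\to\infty$. For large $n$, $g_n$ increases on $(0,L]$, $T_n\le L/2$, and*
$$g_n((1-\eta)T_n)\le(1-c)L,\qquad g_n((1+\eta)T_n)\ge(1+c)L.$$
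*Replacing $\theta$ by $\theta+o(1)$ multiplies $T_n$ by $1+o(1)$. If $\gamma_n\to\infty$, then $T_n\sim(\theta L/\log m)^{1/(1-\tau)}$.*

Let $M_i=\max_lX_{i,l}$ and $Z_{i,l}=S_i-X_{i,l}-(m-1)\mu_1$. Below the critical size, each recentred total is close to its largest term.

**Lemma 6** *Suppose $(\mathbf A_1(\tau,\theta))$ and $(\mathbf C_1)$ hold. Fix $s\in(1/2,1)$ with $s^\tau>\limsup\gamma_n$, and let $w=L^2Q(sL)$. For large $n$, $\sqrt m\le w$ and $\mathbb P(|Z_{1,1}|>w)\le n^{-1/2}$. Moreover, w.h.p., no group contains two terms above $w$, and for all $i$,*
$$|S_i-(m-1)\mu_1-M_i|\le w,\qquad|W_i-M_i|\le2w.$$

The last lemma is the standard moment comparison for Gaussian mixtures; see [19]. We write $\mathsf h^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

**Lemma 7** *Let $\nu,\nu'$ be compactly supported distributions with the same mean $\bar x$, and let $\phi_v$ be the $\mathcal N(0,v)$ density. Then*
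$$\mathsf h^2(\phi_v*\nu,\phi_v*\nu')\le e^{\operatorname{Var}(\nu)/(2v)}\sum_{j\ge2}\frac1{j!\,v^j}\Big(\int(x-\bar x)^jd(\nu-\nu')\Big)^2 .$$

### 5.2 Proofs of the main results

**Proof of Proposition 1.** Let $\Sigma_j(\beta)=\sup_tQ(t)^je^{-\beta t}$. Since $\mu_j=\int_0^\infty Q(t)^je^{-t}dt$ and $Q$ is non-decreasing,
$$\Sigma_j(1)\le\mu_j\le\Sigma_j(\beta)/(1-\beta),\qquad 0<\beta<1.$$
If $\tau>0$, then $\log Q(t)\sim\theta t^\tau/\tau$, so that
$$\log\Sigma_j(\beta)\sim\max_t(j\theta t^\tau/\tau-\beta t)=\beta^{-\alpha}t_j/\alpha.$$
If $\tau=0$, then $Q$ is regularly varying with index $\theta$. Monotonicity and Potter's bounds [2, Theorem 1.5.6] give
$$\frac{\Sigma_j(\beta)^{1/j}}{Q(j)}=\sup_u\frac{Q(uj)}{Q(j)}e^{-\beta u}\to\Big(\frac{\theta}{e\beta}\Big)^\theta.$$
Letting $\beta\uparrow1$ yields the two equivalents, and that of $d_j$ follows. Under (1), each step is uniform in $F$. ∎

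**Proof of Theorem 1.** (i) The logarithm of the $k_n$th largest $X_{i,l}$ is $\theta K(L)(1+o_{\mathbb P}(1))$, while $\log w\sim s^\tau\theta K(L)$. By Lemma 6, w.h.p. the $k_n$ largest terms are the $k_n$ largest $M_i$. They differ by at most $2w$ from the corresponding order statistics of the $W_i$. The logarithms therefore differ by at most $e^{-cK(L)}$.

(ii) We may replace each $X_{i,l}$ by $\min(X_{i,l},x^*)$. The variance $\sigma_n^2$ of this variable tends to $\operatorname{Var}X>0$. Let $U_i$ be the standardized totals and $\beta_n=x^*/(\sigma_n\sqrt m)$. By concavity of $K$,
$$\log x^*\le(1+o(1))\theta K(L)+o(\log m).$$
The assumptions thus give $\beta_nL^{3/2}\to0$, and in particular $m/L^3\to\infty$.

We use the following consequence of Feller's form of Cramér's theorem [8, Theorem 1]. If $U$ has variance one and is a sum of independent centred variables bounded by $\beta_n$, and if $\beta_n(1+y_n^3)\to0$, then $\mathbb P(U>y)\sim1-\Phi(y)$ uniformly on $(0,y_n]$. We take $y_n=3\sqrt L$.

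Let $q(t)=\Phi^{-1}(1-e^{-t})$. It follows that the upper quantile of order $e^{-t}$ of $U_1$ is $q(t+o(1))$, uniformly on $1\le t\le2L$. Also, uniformly in $i$,
$$W_i/(\sigma_n\sqrt m)=U_i+O_{\mathbb P}(n^{-1/2}+m^{-1/2})=U_i+o_{\mathbb P}(1/L).$$
Represent the $U_i$ through standard exponential variables $E_i$. Put $t=E_{n-k_n+1,n}$ and $e_i=E_{n-i+1,n}-t$. Since $(\log q)'(x)\sim1/(2x)$, we obtain, uniformly in $i<k_n$,
$$2t\log\frac{W_{n-i+1,n}}{W_{n-k_n+1,n}}=(1+o_{\mathbb P}(1))\,t\log(1+e_i/t)+o_{\mathbb P}(1).$$
The $e_i$ are distributed as an ordered standard exponential sample, and $e_i-e_i^2/t\le t\log(1+e_i/t)\le e_i$. The law of large numbers and $t/\log(n/k_n)\xrightarrow{\mathbb P}1$ give the result. ∎

**Proof of Theorem 2.** (i) Apply Lemma 3 with $N=4j_n$ and $\delta=n^{-1/4}$. We have $N\to\infty$, $N=O(\log L)$ and $N\log m=o(L)$. Moreover $\mu_j\ge\mu_1^j$, and $\log\mu_{2N}=o(L)$ by Proposition 1. The bound of the lemma is therefore $n^{-1/2+o(1)}$. Hence $\hat d_j=d_j+O_{\mathbb P}(n^{-1/4})$ for $j\in\{j_n,2j_n\}$, and Proposition 1 applies.

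(ii) We use the smoothing argument behind Zolotarev's ideal metrics [20]. Choose an integer $p$ such that $nm^{1-p/2}\to0$ along a subsequence.

Let $\nu_i$ coincide with the measure $2\,dF_i$ on $(x_0,\infty)$ and vanish on $[1,x_0]$. On $(0,1)$, give it the polynomial density of degree less than $p$ for which the moments of $\nu_i$ of orders $0,\dots,p-1$ are those of the uniform distribution. This polynomial tends uniformly to one as $x_0\to\infty$. So $\nu_1$ and $\nu_2$ are probability measures for a large fixed $x_0$. Let $\psi(x)=2\sin^2(\pi x)$ on $(0,1)$, and let $G_i$ be the equal mixture of $\psi$ and $\nu_i$.

The score of a sum is the conditional expectation of the average of the individual scores. Since $\psi$ has finite Fisher information, it follows that $\|(\psi^{*N})'\|_1\le C'N^{-1/2}$. Splitting a convolution into $p$ factors gives $\|(\psi^{*N})^{(p)}\|_1\le C'N^{-p/2}$ for $N\ge p$. By Taylor's formula and the equality of moments,
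$$\|\psi^{*N}*(\nu_1-\nu_2)\|_1\le C'N^{-p/2}.$$
The number $N$ of terms of a total that are drawn from $\psi$ is at least $m/4$, except with probability at most $e^{-m/8}$. Condition on $N$ and exchange the other terms one at a time. The distance between $G_1^{*m}$ and $G_2^{*m}$ is then $O(m^{1-p/2})$, and that between the two samples is $O(nm^{1-p/2})$. ∎

**Proof of Theorem 3.** Replacing $\theta$ by $\theta_n$ changes $T_n$ by a factor $1+o(1)$, so we write $\theta$ for $\theta_n$. It suffices to prove that, w.h.p.,
$$\mu_j^\sharp/\mu_j-1=O\big(e^{\rho K(L)}\big),\qquad j\in\{J',J\}. \tag{8}$$

Indeed, when $\tau>0$, the proof of Theorem 2(i) is uniform under (1). The correct branch of the estimator is therefore selected w.h.p. With Lemma 5, we also get $t_J/T_n\to1-\varepsilon$ and $t_{J'}/T_n\to1-2\varepsilon$ in probability. Apply Lemma 2 with $\eta$ such that $(1-\eta)(1-2\varepsilon)>1-3\varepsilon$. When $\tau=0$, both $t_J$ and $t_{J'}$ are of order $T_n$, and any $\eta$ will do. In all cases,
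$$\hat\theta_n-\theta=O_{\mathbb P}(\Delta_n),\qquad \hat a_n-a=O_{\mathbb P}(\Delta_nK(T_n)).$$
The bound on quantiles then follows from (1). Note that an error $n^{-c}$ is enough in (8).

*Situation $(\mathbf C_0)$.* The sequence $(d_j)$ is bounded, so $\mu_{2j}/\mu_j^2\le C'^j$. Also $\mu_2^j/\mu_j^2\le(\mu_2/\mu_1^2)^j$. With $N=J$, the bound of Lemma 3 is at most $(C'mJ^4)^J/(n\delta^2)$. Since $(mL)^{4J}\le n^{4/5}$ and $J=o(L)$, it tends to zero for $\delta=n^{-1/20}$.

*Situation $(\mathbf C_2)$.* Let $N$ be the largest integer with $t_N\le(1-\varepsilon/2)T_n$. Then $J\le N$ w.h.p. Since $N=O(L^{1-\tau})$, we have $(C_0N^4)^N=n^{o(1)}$. By Proposition 1 and Lemma 5, uniformly in $j\le N$,
$$m^j\mu_2^j/\mu_j^2=\exp(g_n(t_j)+o(L))\le n^{1-c}.$$
W.h.p., the totals are unchanged when every term is truncated at $x^*$. By Lemma 4, the moments $\mu_j^*$ of the truncated variable satisfy $\mu_j^*=\mu_j(1+O(n^{-c}))$ and $m\mu^*_{2j}/\mu_j^2\le n^{1-c}$ for $j\le N$. Lemma 3, applied to the truncated variable with $\delta$ a small negative power of $n$, proves (8).

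*Situation $(\mathbf C_1)$.* Take $s$ and $w$ as in Lemma 6, and $\varepsilon$ such that $1-5\varepsilon>s$. Put
$$u=Q((1-5\varepsilon)L),\qquad u'=Q((1-3\varepsilon)L),\qquad\omega=Lw/u.$$
Then $\omega\le e^{-cK(L)}$, and we fix $r$ such that $\omega^r\le e^{\rho K(L)}$. We work uniformly over the integers $j$ with $1-5\varepsilon/2\le t_j/L\le1-\varepsilon/2$. They are all smaller than $L$, and they include $J$ and $J'$ w.h.p.

Let $Z=Z_{1,1}$. Define $b_q$ by requiring that $\sum b_qz^q/q!$ be the formal inverse of $\sum\mathbb E(Z^q)z^q/q!$. Let $P_j$ be the polynomial in (4) with $b_q$ in place of $\hat b_q$.

Each $b_q$ is a polynomial in the central moments of $S_1$, with bounded coefficients and homogeneous of weight $q$. The same polynomial in the empirical central moments gives $\hat b_q$. The absolute central moment of $S_1$ of any fixed order $i$ is $O(m^{i/2})$, and $m=n^{o(1)}$. Therefore $b_q=O(w^q)$ and, w.h.p.,
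$$\max_{q<r}|\hat b_q-b_q|+|\bar S-m\mu_1|\le n^{-1/3}. \tag{9}$$
For $x\ge u$ and $|z|\le w$, the binomial formula gives
$$\frac{P_j(x+z)}{x^j}=\sum_{d<r}\binom jdx^{-d}\sum_{q\le d}\binom dqb_qz^{d-q}+O(\omega^r).$$
In particular, $|P_j(x+z)|\le2x^j$. With $z=Z$, the inner sum has mean zero for $d\ge1$, by the definition of $b_q$. By Lemma 6 and the Cauchy–Schwarz inequality, $\mathbb E[|Z|^i;|Z|>w]=O(w^in^{-1/4})$ for $0\le i<r$. Consequently,
$$\mathbb E[P_j(x+Z);|Z|\le w]=x^j\big(1+O(\omega^r+n^{-1/4})\big),\qquad x\ge u. \tag{10}$$

Introduce
$$\bar\mu_j=\frac1{nm}\sum_{i,l}P_j(X_{i,l}+Z_{i,l})\,\mathbf 1\{u<X_{i,l}\le x^*,\ |Z_{i,l}|\le w\}.$$
Lemma 1(i) gives $\mathbb E[X^j;X\le u']\le n^{-c}\mu_j$. Since $X_{i,l}$ and $Z_{i,l}$ are independent, (10) and Lemma 4 yield
$$\mathbb E\bar\mu_j=\mu_j(1+O(\omega^r+n^{-c})).$$
Independence between groups and Jensen's inequality within each group yield
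$$\operatorname{Var}\bar\mu_j\le\frac4n\,\mathbb E\min(X,x^*)^{2j}\le n^{-c}\mu_j^2.$$
By Chebyshev's inequality and a union bound, w.h.p. $\bar\mu_j$ satisfies the bound in (8) for all $j$ considered.

It remains to compare $\check\mu_j$ with $\bar\mu_j$. By Lemma 6, w.h.p.,
$$nm\,\bar\mu_j=\sum_{i:\,M_i>u}P_j(S_i-(m-1)\mu_1).$$
The $k$th largest term is $Q((1-4\varepsilon+o_{\mathbb P}(1))L)$. So, w.h.p., the set of indices of the $k$ largest $W_i$ contains $\{i:M_i>u'\}$ and is contained in $\{i:M_i>u\}$. Together with (9), this gives
$$|\check\mu_j-\bar\mu_j|\le\frac1{nm}\sum_{i,l}X_{i,l}^j\big(n^{-1/4}+2\cdot\mathbf 1\{X_{i,l}\le u'\}\big).$$
The right-hand side has mean at most $n^{-c}\mu_j$. Markov's inequality and a union bound over $j$ complete the proof of (8). ∎

**Proof of Theorem 4.** *Step 1: two tails.* Define $F=F_n$ by $\log Q(t)=\theta K(t)$ for $t\ge1$. Its remaining mass $1-1/e$ follows the law $\mathcal N(1/2,1/(32L))$ conditioned on $(0,1)$. Below, $Q$, $\mu_j$ and $x^*$ refer to $F$, and $\mu_j^*=\mathbb E_F\min(X,x^*)^j$.

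Given $t^\circ=t_n^\circ\to\infty$, let $G^0$ agree with $F$ on $(0,1)$ and have the log-quantile function
$$\theta K(t)-\delta_n(K(t)-K(t^\circ))_+,\qquad t\ge1.$$
Take the coefficient $\theta-\delta_n$ and the constant $a=\delta_nK(t^\circ)$, which tends to zero. The left-hand side of (1) for $G^0$ is then
$$\delta_n(K(t^\circ)-K(t))_+\le(C/e)\,e^{\rho K(t)}, \tag{11}$$
because $ye^{-y}\le1/e$. If $t^\circ=t^*$, the $nm$ terms drawn from $F$ and from $G^0$ can be made equal with probability at least $1-1/L$. This proves (i), with $G_n=G^0$.

*Step 2: matching moments.* In the other cases, let $t^\circ=\lambda t_N$, with $N$ and $\lambda$ chosen as follows.

- In case (ii), assume $\varepsilon<1/2$. Take $\lambda=1+\varepsilon/3$ and an integer $N$ with $t_N\sim\lambda T_n$.
- In case (iii), take $\lambda>1$ with $I(\lambda)>2^{1/\theta}+\theta^{-1}\log10$. Take $N=\lceil AT_n\rceil$, where $A\ge1$ is fixed in Step 3.

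Then $t^\circ$ has the announced size, and $t^\circ<t^*$ eventually. Let $x_N=Q(t_N)$ and define $t'$ by $Q(t')=2x_N$. By (7), $t'/t_N\to1$ in case (ii) and $t'/t_N=2^{1/\theta}$ in case (iii). Hence $t'<t^\circ$.

Let $D_j=\mu_j^*-\mathbb E_{G^0}\min(X,x^*)^j$, so that $D_0=0$. For $j\le N$, (7) gives
$$0\le\frac{D_j}{x_N^j}\le\int_{t^\circ}^\infty\Big(\frac{Q(t)}{x_N}\Big)^Ne^{-t}dt=t_Ne^{-t_N}\int_\lambda^\infty e^{-t_NI(u)}du\le C'e^{-t_N(1+I(\lambda))}.$$
Let $h$ be the polynomial of degree at most $N$ such that $\int_1^2y^jh(y)dy=D_j/x_N^j$ for $0\le j\le N$. The $i$th orthonormal Legendre polynomial of $[1,2]$ is bounded there by $\sqrt{2i+1}$. The absolute values of its coefficients sum to at most $10^i\sqrt{2i+1}$. Expanding $h$ in this basis, we obtain
$$\sup_{[1,2]}|h|\le C'(N+1)^210^Ne^{-t_N(1+I(\lambda))}.$$
Under $G^0$, the density of $X/x_N$ is at least $e^{-t'}$ on $[1,2]$ for large $n$. The ratio of $|h|$ to this density is therefore at most $e^{-ct_N}$. In case (ii) this uses $N=o(t_N)$, and in case (iii) it uses the choice of $\lambda$.

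Define $G=G_n$ by adding $h(x/x_N)/x_N$ to the density of $G^0$ on $[x_N,2x_N]$. This is a probability distribution. Its survival function differs from that of $G^0$ only on this interval, and by a factor $1+O(e^{-ct_N})$. Its log-quantile function thus differs only on $[t_N,t']$, and by $O(e^{-ct_N})=o(e^{\rho K(t^\circ)})$. By (11), $G\in\mathcal F(\tau,\theta-\delta_n,\rho,C)$.

By construction, the first $N$ moments of $\min(X,x^*)$ are the same under $F$ and $G$. Moreover, $1-G\le2(1-F)$.

*Step 3: comparing the totals.* Under both distributions, truncate the terms at $x^*$ and replace the conditioned normal component by the unconditioned one. This changes the law of the sample by $O(1/L+mn^{-3})$ in total variation. Since $m/L\to\infty$, w.h.p. every group has at least $m/2$ normal terms. We condition on the numbers of normal terms, whose law is the same under $F$ and $G$.

Let $v=m/(64L)$. Let $\nu$ and $\nu'$ be the laws of $\min(X,x^*)$ given $X>1$, under $F$ and under $G$. They share their first $N$ moments, and their absolute central moments of order $j$ are at most $C'\mu_j^*$. Exchange the non-normal terms one at a time, and recall that convolution does not increase $\mathsf h$. By Lemma 7, the squared Hellinger distance between the two conditional laws of the sample is at most
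$$nm^2\,\mathsf h^2(\phi_v*\nu,\phi_v*\nu')\le C'nm^2R,\qquad R=\sum_{j>N}\frac{(\mu_j^*)^2}{j!\,v^j}.$$
Since $m=n^{o(1)}$, it is enough to show that $R\le n^{-1-c}$.

In case (ii), $(x^*)^2/v\to0$ because $\liminf\gamma_n>1$. Also $\mu_j^*\le\mu_N(x^*)^{j-N}$ and $N\log L=o(L)$. Proposition 1 and Lemma 5 give
$$R\le\mu_N^2v^{-N}=\exp(-g_n(t_N)+o(L))\le n^{-1-c}.$$

In case (iii), we use $\mu_j^*\le(x^*)^j$ and $j!\ge(N/e)^j$. Since $\kappa>2\theta$,
$$\frac{e(x^*)^2}{Nv}\le\frac{C'L^{2\theta}\log(mL)}{m}\le(mL)^{-c_1},$$
with $c_1>0$ independent of $A$. Thus $R\le(mL)^{-c_1N}\le n^{-c_1A}$, and we take $A=\max(1,2/c_1)$. ∎

**Proof of Corollaries 1 and 2.** The statements on $\theta$ follow from Theorems 3 and 4 and Lemma 5. In Corollary 2(i) with $\gamma>1$, equation (2) shows that $\sqrt{T_n/L}$ tends to the smaller root of $4\gamma y-2y^2=1$.

Since $K'(t)\to0$, condition (1) implies
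$$\log\max_{i,l}X_{i,l}=\log Q(\log(nm))+o_{\mathbb P}(1).$$
By Theorem 3, $\hat x_{1/(nm)}$ therefore recovers the largest term if $\Delta_nK(L)\to0$. By Theorem 4, no statistic does so if $\delta_n(K(L)-K(t_n^\circ))$ stays above a positive constant along a subsequence.

For $\tau=0$, the first condition is $T_n^\rho\log L\to0$, which is equivalent to the one stated. If it fails, then $T_n=O((\log L)^{1/|\rho|})$ along a subsequence. Theorem 4(iii) applies along it and gives the second condition.

In Corollary 2(iii), $K(L)=L^{\tau+o(1)}$ and $K(T_n)\sim\tau^{-1}(\theta/\kappa)^\alpha\log L$. For small $\varepsilon$, the first condition holds if $|\rho|(\theta/\kappa)^\alpha>\tau^2$, and the second holds if $|\rho|(\theta/\kappa)^\alpha<\tau^2$. ∎

## Appendix: Proof of auxiliary results

**Proof of Lemma 1.** Let $f(t)=\log Q(t)-a-\theta K(t)$ and $B_j=\exp(aj+\theta jK(t_j)-t_j)$. By (7),
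$$Q(t)^je^{-t}=B_j\exp\big(-t_jI(t/t_j)+jf(t)\big).$$
Since $j=O(t_j)$, we have $jf(t)=o(t_j)$ uniformly for $t\ge\sqrt{t_j}$. For smaller $t$, monotonicity of $Q$ bounds the left-hand side by $e^{\sqrt{t_j}}$ times its value at $\sqrt{t_j}$. By convexity of $I$, the integral in (i) is thus at most $B_je^{-ct_j}$. On the other hand, $\mu_j\ge Q(t_j)^je^{-t_j}=B_je^{o(t_j)}$. This proves (i).

Now apply (i) both to $Q$ and to the quantile function $\exp(a+\theta K)$, whose $j$th moment is $e^{aj}\Lambda(\theta j)$. On $|t/t_j-1|\le\eta$, the logarithms of the two integrands differ by at most $Cj\exp(\rho K((1-\eta)t_j))$. This dominates $e^{-ct_j}$, and (ii) follows. ∎

**Proof of Lemma 2.** Let
$$D(\vartheta)=\frac{\log\Lambda(\vartheta J)}J-\frac{\log\Lambda(\vartheta J')}{J'}.$$
By Lemma 1(ii), eliminating $\hat a_n$ from (5) gives $D(\hat\theta_n)=D(\theta)+O(\Delta)$. The function $\Psi=\Lambda'/\Lambda$ is strictly increasing, so $D'(\vartheta)=\Psi(\vartheta J)-\Psi(\vartheta J')>0$. This gives uniqueness. By (7) and Laplace's method, as $t\to\infty$,
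$$\Psi(t^{1-\tau})=K(t)+t^\tau\,\frac{\int_0^\infty K(u)e^{-tI(u)}du}{\int_0^\infty e^{-tI(u)}du}=K(t)+o(t^\tau).$$
Using (7) again, $D'(\vartheta)\ge c$ and $\Psi(\vartheta J)=O(K(t_J))$, uniformly on $[\theta/2,2\theta]$. The first bound gives existence and $\hat\theta_n-\theta=O(\Delta)$. The second, inserted in (5) with $j=J$, gives the bound on $\hat a_n$. ∎

**Proof of Lemma 3.** Let $V_i=S_i-m\mu_1$, and consider the formal series
$$\mathcal M=\sum_j\mu_j\frac{z^j}{j!},\qquad\mathcal G=\sum_j\mathbb E(V_1^j)\frac{z^j}{j!},\qquad\hat{\mathcal G}=\frac1n\sum_ie^{zV_i},\qquad\mathcal A=\frac{\hat{\mathcal G}-\mathcal G}{\mathcal G}=\sum_{j\ge1}A_jz^j.$$
The series (3) equals $\mathcal M(1+\mathcal A)^{1/m}$.

Let $v_j=(\mathbb EV_1^{2j})^{1/(2j)}$. For $i\le j$, the $i$th coefficient of $\mathcal G$ is at most $v_j^i$ in absolute value, so that of $1/\mathcal G$ is at most $(2v_j)^i$. The $i$th coefficient of $\hat{\mathcal G}-\mathcal G$ has $L^2$-norm at most $v_j^i/\sqrt n$. Hence $\mathbb EA_j^2\le(2v_j)^{2j}/n$.

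For independent centred variables $\xi_l$ and $p\ge2$, Rosenthal's inequality holds with an absolute constant $C'$ in the form [14]
$$\mathbb E\Big|\sum_l\xi_l\Big|^p\le(C'p)^p\Big(\big(\textstyle\sum_l\mathbb E\xi_l^2\big)^{p/2}+\sum_l\mathbb E|\xi_l|^p\Big).$$
It follows that
$$\mathbb EA_j^2\le(C'j)^{2j}(m^j\mu_2^j+m\mu_{2j})/n. \tag{12}$$

Let $\eta=\delta/(2^NN!)$, and suppose that $|A_j|\le\eta\mu_j$ for all $j\le N$. We have $\mu_i\mu_{i'}\le\mu_{i+i'}$ and $|\binom{1/m}{q}|\le1$, and the integer $i$ has $2^{i-1}$ compositions. For $1\le i\le N$, the $i$th coefficient of $(1+\mathcal A)^{1/m}$ is therefore at most $2^{i-1}\eta\mu_i$ in absolute value. Multiplying by $\mathcal M$ gives
$$|\hat\mu_j-\mu_j|\le j!\,2^j\eta\mu_j\le\delta\mu_j,\qquad j\le N.$$
Chebyshev's inequality, (12) and a union bound finish the proof. ∎

**Proof of Lemma 4.** Let $t'=(1-\eta)L$, and let $N$ be the largest integer with $t_N\le t'$. The densities $Q(t)^je^{-t}/\mu_j$ have monotone likelihood ratio, so the mass they give to $(t^*,\infty)$ is non-decreasing in $j$. For $j=N$, this mass is at most $n^{-c}$ by Lemma 1(i). This proves the first bound.

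Next, $\mu_j\ge Q(t')^je^{-t'}$ and $\theta N\le t'^{\,1-\tau}$. By (1) and (7), for $j\le N$,
$$\frac{\mathbb E\min(X,x^*)^{2j}}{\mu_j^2}\le\frac{(x^*)^j}{\mu_j}\le\Big(\frac{x^*}{Q(t')}\Big)^Ne^{t'}\le\exp\big(L-t'I(L/t')+o(L)\big).$$
Since $I(L/t')$ is a positive constant, the second bound follows. ∎

**Proof of Lemma 5.** Let $B(t)=t^{1-\tau}\log m/\theta$. For large $n$, $\log m\ge2\theta L^\tau/\tau$, and so $2t/\alpha\le(1-\tau)(t/L)^\tau B(t)$. On $(0,L]$, this implies
$$2t\le\tau B(t)\le g_n(t)\le B(t),\qquad tg_n'(t)\ge(1-\tau)\big(1-(t/L)^\tau\big)g_n(t).$$
Hence $g_n$ is increasing there, and
$$(\theta L/\log m)^{1/(1-\tau)}\le T_n\le L/2.$$
The left-hand side tends to infinity. The ratio $tg_n'/g_n$ is bounded away from zero on $(0,3L/4]$, which gives the two inequalities of the lemma.

Changing $\theta$ to $\theta+o(1)$ multiplies $g_n$ by $1+o(1)$, uniformly on $(0,L]$. By these two inequalities, it multiplies $T_n$ by $1+o(1)$. Finally, if $\gamma_n\to\infty$, then $g_n\sim B$ uniformly on $(0,L]$, which gives the last claim. ∎

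**Proof of Lemma 6.** Let $w_0=Q(sL)$. Then $\mathbb P(X>w_0)\le n^{-s}$ and $m=n^{o(1)}$. The choice of $s$ gives $\sqrt m\le w_0$ for large $n$. The probability that some group has two terms above $w_0$ is at most $m^2n^{1-2s}$, which tends to zero.

Let
$$Z^0_{i,l}=\sum_{l'\ne l}\big(\min(X_{i,l'},w_0)-\mu_1\big).$$
Its mean is at most $m(\mu_2n^{-s})^{1/2}=o(1)$ in absolute value, and its variance is at most $\mu_2w_0^2$. Bernstein's inequality gives $\mathbb P(|Z^0_{i,l}|>w)\le2e^{-cL^2}$. Thus, w.h.p., $|Z^0_{i,l}|\le w$ for all $(i,l)$.

Now $\mathbb P(Z_{1,1}\ne Z^0_{1,1})\le mn^{-s}$, which proves the bound on $Z_{1,1}$. Moreover, $Z_{i,l}=Z^0_{i,l}$ whenever $X_{i,l}=M_i$ and the group has at most one term above $w_0$. This proves the first displayed inequality. The second follows from $\bar S-m\mu_1=O_{\mathbb P}(\sqrt{m/n})$. ∎

**Proof of Lemma 7.** After an affine change of variable, we may assume $\bar x=0$ and $v=1$. By Jensen's inequality, $\phi_1*\nu\ge e^{-\operatorname{Var}(\nu)/2}\phi_1$. Moreover,
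$$\phi_1(y-x)=\phi_1(y)\sum_j\mathrm{He}_j(y)\frac{x^j}{j!},$$
where the Hermite polynomials $\mathrm{He}_j$ are orthogonal under $\phi_1$, with squared norms $j!$. Inserting these two facts in $\mathsf h^2(f,g)\le\int(f-g)^2/f$ gives the result. ∎
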